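# Combinatorial Reinforcement Learning under Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much of the theory of combinatorial reinforcement learning with multinomial logit (MNL) preference feedback survives under ordinary Bellman completeness. Lee & Oh (2025) bound the regret by the *sum* of a cost for learning preferences and a cost for learning item values. They assume that the item-level function class contains the backup of every bounded function. We show that if the class is closed only under the optimality operator of the actual environment, the two costs *multiply*. With $d$-dimensional preferences and $d_{\rm lin}$-dimensional linear item values, every algorithm has regret $\tilde\Omega(d\sqrt{d_{\rm lin}HK})$ over $K$ episodes of length $H\ge2$. We also give an algorithm for general function classes that matches this bound for every fixed horizon, up to logarithmic factors. Finally, if completeness holds only for an agent that picks items directly, learning can take exponentially many episodes, even with known preferences and linear optimal item values.

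## 1. Introduction

In combinatorial reinforcement learning (RL) with preference feedback, an agent offers an assortment, a user chooses one item, and that item determines the reward and the next state. The value of an assortment is an average of long-term *item values*, weighted by the user's *preferences* (Ie et al., 2019). Both must be learned.

Lee & Oh (2025) gave the first regret bound for this problem. Its leading term is
$$\tilde O\big(d\sqrt{HK}+\sqrt{d_\nu HK\log\mathcal N}\big),$$
where $d_\nu$ and $\mathcal N$ are the generalized Eluder dimension and the size of the item-level class $\mathcal F$. For linear classes this is $\tilde O((d+d_{\rm lin})\sqrt{HK})$. Learning the two components together thus costs no more than learning them separately.

Their theorem requires $\mathcal F$ to contain the first- and second-moment backups of *every* bounded function of the next state. For a linear class, this forces the whole transition kernel to be linear. They note that the usual completeness condition (Jin et al., 2021) is weaker, and argue that their bonuses and their sharp rate need the stronger one. They prove no lower bound to that effect.

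There is reason to hope that a better algorithm would remove the assumption. In standard RL, Bellman completeness gives the same dependence on dimension as a linear MDP (Zanette et al., 2020). The only additional unknown here is a parametric choice model whose outcomes are observed at every step. We show that the additive bound nevertheless fails for every algorithm.

| Functions whose backups lie in $\mathcal F$ | Regret for linear $\mathcal F$ | Source |
|---|---|---|
| All bounded functions | $\tilde O((d+d_{\rm lin})\sqrt K)$ | Lee & Oh (2025) |
| Best-assortment values under every candidate preference | $\tilde O((d+d_{\rm lin})\sqrt K)$ | Proposition 5.2 |
| **Best-assortment values under the true preference** | $\tilde\Theta((d\sqrt{d_{\rm lin}}+d_{\rm lin})\sqrt K)$ | Theorems 5.1, 5.3 |
| Best-item values (and the optimal item values lie in $\mathcal F$) | $\Omega(K)$ for exponentially long | Theorem 5.5 |

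*The first three rows show leading terms for fixed $H$. The last row takes $H=d_{\rm lin}$.*

**Technical novelties.** Linear extrapolation can amplify a misspecification error by about $\sqrt{d_{\rm lin}}$. In our lower bound, the statistical error of the preference model, of order $d/\sqrt K$, plays the role of misspecification, although the model is exactly well specified. The identity of the best item is a label attached to the preference parameter. The learner knows the labelling, and its observations carry information about the parameter. A soft-covering argument shows that it still cannot find the label (Lemma B.2).

For the upper bound, testing a hypothesis requires the choice probabilities of assortments that the hypothesis *would have* offered. We occasionally offer the most uncertain such assortment. To bound the cost of doing so, we restart optimism at random steps within the episode (Lemma A.4).

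Our contributions are the following.

- We prove a regret lower bound of $\tilde\Omega(d\sqrt{d_{\rm lin}HK})$ under Bellman completeness (Theorem 5.3). It holds for every assortment size, and even if second moments are complete.
- We give an algorithm with leading-order regret $\tilde O(H\sqrt{d_\nu K(\log\mathcal N+Hd^2)})$ under Bellman completeness alone (Theorem 5.1). This determines the minimax rate for linear classes at each fixed $H\ge2$ (Corollary 5.4).
- We show that completeness of the underlying item-level MDP does not suffice for polynomial learning (Theorem 5.5).

## 2. Related Work

**MNL bandits and combinatorial RL.** With one step and known item values, regret $\tilde O(d\sqrt K)$ is attainable (Lee & Oh, 2024). With $N$ items, so is $\tilde O(\sqrt{dK\log N})$ (Zhang et al., 2026). The closest work to ours is Lee & Oh (2025), whose model we use. We know of no regret analysis of that model under the weaker assumption studied here, and of no lower bound in which its two dimensions interact.

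**RL under Bellman completeness.** Completeness for all functions is assumed by Wang et al. (2020) and Agarwal et al. (2023). ELEANOR (Zanette et al., 2020) and GOLF (Jin et al., 2021) need only closure under the optimality operator. Recent work pursues computational efficiency under that condition (Mhammedi et al., 2026). These results do not cover our setting, because the class of assortment values that is closed depends on the unknown preferences.

**Lower bounds with linear features.** Nearly orthogonal features were used to amplify misspecification by Du et al. (2020) and Lattimore et al. (2020). Weisz et al. (2021) and Wang et al. (2021) combined them with a hidden optimal action to prove hardness under exact realizability, without completeness. We use both ideas. A related problem is estimating the optimal value of a bandit (Kong et al., 2020), for which moment matching gives lower bounds superlinear in the dimension (arXiv:2612.11476).

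## 3. Problem Setting

### 3.1 Combinatorial MDPs with Preference Feedback

The state spaces $\mathcal S_1,\dots,\mathcal S_{H+1}$ and the item set $\mathcal I$ are finite. An assortment consists of the outside option $a_0\in\mathcal I$ and between $1$ and $M$ other items.

Each episode starts in an arbitrary state. At step $h$, the agent sees $s_h$, offers $A_h$, and observes the choice $a_h\in A_h$. It then observes $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$ and a reward $r_h=r_h(s_h,a_h,s_{h+1})\ge0$. The rewards of an episode sum to at most one. For $V:\mathcal S_{h+1}\to[0,1]$, let
$$\mathcal T_hV(s,a)=\mathbb E[r_h+V(s_{h+1})\mid s,a],\qquad \mathcal T^2_hV(s,a)=\mathbb E[(r_h+V(s_{h+1}))^2\mid s,a].$$
With $V_h^\star$ the optimal value function, the optimal item values are $\bar Q^\star_h=\mathcal T_hV^\star_{h+1}$. We study
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^Hr_h^k\Big).$$

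### 3.2 Multinomial Logistic Preference Model

**Assumption 3.1 (MNL preferences).** A known map $\phi$ into the unit ball of $\mathbb R^d$ satisfies $\phi(s,a_0)=0$. Let $\Theta$ be the centered ball of radius $B\ge1$ in $\mathbb R^d$. Choices at step $h$ follow $p_{\theta_h^\star}$ for an unknown $\theta_h^\star\in\Theta$, where
$$p_\theta(a\mid s,A)=\frac{\exp(\phi(s,a)^\top\theta)}{\sum_{a'\in A}\exp(\phi(s,a')^\top\theta)}.$$

Let $\kappa$ be a known lower bound on all these probabilities. One may always take $\kappa=e^{-2B}/(M+1)$.

### 3.3 Function Approximation for $\bar Q$

The agent is given closed classes $\mathcal F_h\subseteq[0,1]^{\mathcal S_h\times\mathcal I}$, with $\mathcal F_{H+1}=\{0\}$. For $f\in\mathcal F_h$, define
$$Q_{f,\theta}(s,A)=\sum_{a\in A}p_\theta(a\mid s,A)f(s,a),\qquad V_{f,\theta}(s)=\max_AQ_{f,\theta}(s,A).$$
Let $A_{f,\theta}(s)$ be the maximizer under a fixed tie-breaking rule.

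**Assumption 3.2 (Bellman completeness).** For all $h$ and $f\in\mathcal F_{h+1}$, we have $\mathcal T_hV_{f,\theta^\star_{h+1}}\in\mathcal F_h$.

**Remark 3.3.** The map $f\mapsto\mathcal T_hV_{f,\theta_{h+1}^\star}$ is the environment's optimality operator on item values. Backward induction therefore gives $\bar Q_h^\star\in\mathcal F_h$. Lee & Oh (2025) require $\mathcal T_hV,\mathcal T_h^2V\in\mathcal F_h$ for every $V$.

Let $\mathcal N$ be the largest covering number of the classes $\mathcal F_h$ at scale $1/K$ in the supremum norm.

**Definition 3.4 (Generalized Eluder dimension; Agarwal et al., 2023).** Given state–item pairs $z^1,\dots,z^K$ and weights $\sigma^1,\dots,\sigma^K\ge1$, put
$$D_h^k(z)^2=\sup_{g,g'\in\mathcal F_h}\frac{(g(z)-g'(z))^2}{1+\sum_{t<k}(g(z^t)-g'(z^t))^2/(\sigma^t)^2}.$$
Let $\dim(\mathcal F_h)$ be the supremum of $\sum_kD_h^k(z^k)^2/(\sigma^k)^2$ over all such sequences, and let $d_{\mathcal F}=\frac1H\sum_h\dim(\mathcal F_h)$.

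Since our weights are at least one, $d_{\mathcal F}$ is at most the quantity $d_\nu$ of Lee & Oh (2025).

For known features $\psi(s,a)\in\mathbb R^{d_{\rm lin}}$, the *linear class* $\mathcal F_h^{\rm lin}$ consists of all linear functions of $\psi$ with values in $[0,1]$. The standard volume and elliptical potential bounds show that $\log\mathcal N$ and $d_{\mathcal F}$ are both $\tilde O(d_{\rm lin})$ for this class.

## 4. Algorithm

We call the algorithm MNL-Probe. Step 1 uses online density estimation in Hellinger distance (Foster et al., 2021). Step 2 combines the test of GOLF with the uncertainty weights of He et al. (2022) and Ye et al. (2023). Steps 3 and 4 are specific to our problem. The parameters are
$$\iota=\log(4BKH),\quad \alpha=25B\sqrt{d\iota},\quad \Gamma=96\alpha^2Hd\iota,$$
$$\beta^2=16\log\mathcal N+17\Gamma,\quad\lambda=\sqrt\Gamma/\kappa,\quad q=1/(4H).$$

**Step 1. Confidence sets for preferences.** Let $\hat p_h^t$ be the posterior predictive law of $a_h^t$, under the uniform prior on $\Theta$ and the earlier choices at step $h$. With $\mathsf H^2(p,p')=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$, set
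$$\mathcal C_h^k=\Big\{\theta\in\Theta:\sum_{t<k}\mathsf H^2\big(p_\theta(\cdot\mid s_h^t,A_h^t),\hat p_h^t\big)\le4d\iota\Big\}.$$
Pick any $\hat\theta_h^k\in\mathcal C_h^k$. The *width* $w_h^k(s,A)$ is the total variation diameter of $\{p_\theta(\cdot\mid s,A):\theta\in\mathcal C_h^k\}$.

**Step 2. Version space for item values.** Give the sample $z_h^t=(s_h^t,a_h^t)$ the weight $(\sigma_h^t)^2=\max\{1,\lambda D_h^t(z_h^t)\}$, where $D_h^t$ uses the earlier samples and weights. Define
$$\mathcal L_h^k(g,g')=\sum_{t<k}\frac{\big(g(z_h^t)-r_h^t-V_{g',\hat\theta^t_{h+1}}(s_{h+1}^t)\big)^2}{(\sigma_h^t)^2}.$$
Starting from $\mathcal V^1=\prod_h\mathcal F_h$, let
$$\mathcal V^k=\Big\{f\in\mathcal V^{k-1}:\mathcal L_h^k(f_h,f_{h+1})\le\min_{g\in\mathcal F_h}\mathcal L_h^k(g,f_{h+1})+\beta^2\text{ for all }h\Big\}.$$
If an update in Step 1 or 2 would give an empty set, keep the previous set.

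**Step 3. Optimistic and probing hypotheses.** At state $s$ and step $h$, the *optimistic hypothesis* maximizes $V_{f_h,\hat\theta_h^k}(s)$ over $f\in\mathcal V^k$. The *probing hypothesis* and *probing assortment* are an $f$ and an $A_{f_h,\theta}(s)$ that attain
$$W_h^k(s)=\max_{f\in\mathcal V^k,\ \theta\in\mathcal C_h^k}w_h^k\big(s,A_{f_h,\theta}(s)\big).$$

**Step 4. Exploration policy.** The agent holds one hypothesis $f$, initially the optimistic one at $s_1^k$. At each step it independently does one of the following.

- With probability $q$, it adopts the probing hypothesis at $s_h^k$ and offers the probing assortment.
- With probability $q$, it adopts the optimistic hypothesis at $s_h^k$ and offers $A_{f_h,\hat\theta_h^k}(s_h^k)$.
- Otherwise, it keeps $f$ and offers $A_{f_h,\hat\theta_h^k}(s_h^k)$.

**Remark 4.1.** Like GOLF, this algorithm is not computationally efficient in general. Its purpose is to establish the statistical rate.

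## 5. Main Results

### 5.1 Non-linear Function Approximation for $\bar Q$

**Theorem 5.1 (Regret upper bound).** Under Assumptions 3.1 and 3.2, MNL-Probe satisfies
$$\mathrm{Regret}(K)\le42H\Big(\beta(1+\sqrt{d_{\mathcal F}})\sqrt K+\frac{\beta^2(1+d_{\mathcal F})}{\kappa}\Big)+3,$$
where $\beta^2=\tilde O(\log\mathcal N+B^2Hd^2)$.

**Discussion of Theorem 5.1.** Appendix A contains the proof. The leading term does not involve $\kappa$. For fixed $H$ and $B$, consider what happens when one component is known.

- If the item values are known, then $d_{\mathcal F}=0$ and the leading term is $\tilde O(d\sqrt K)$.
- If the preferences are known, the same proof with zero widths and unit weights gives the GOLF rate $\tilde O(\sqrt{d_{\mathcal F}K\log\mathcal N})$.

If neither is known, the bound contains the product $d\sqrt{d_{\mathcal F}K}$. For comparison, suppose that completeness also holds for preferences that the user does not have. Then GOLF can be run on pairs $(f,\theta)$, and the additive rate for linear classes returns.

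**Proposition 5.2.** Suppose that Assumption 3.1 holds and that $\mathcal T_hV_{f,\theta}\in\mathcal F_h$ for all $h$, $f\in\mathcal F_{h+1}$ and $\theta\in\Theta$. Then some algorithm has regret
$$\tilde O\big(H\sqrt{d_{\mathcal F}K(\log\mathcal N+d)}+BHd\sqrt K+B^2Hd^2/\kappa\big).$$

### 5.2 Linear Bellman Completeness with Preference Feedback

Our main result is that the product is unavoidable under Assumption 3.2.

**Theorem 5.3 (Regret lower bound).** There are absolute constants $c,C>0$ such that the following holds. Let $H\ge2$, $M\ge1$,
$$\min\{d,d_{\rm lin}\}\ge C\log(KM),\qquad K\ge d^2d_{\rm lin}H.$$
There is a finite family of MDPs with common states, items, rewards, features and initial distribution, satisfying Assumption 3.1 with $B=4+2\log M$, such that:

1. Every member satisfies Assumption 3.2 for $\mathcal F^{\rm lin}$, and also its analogue with $\mathcal T_h^2$ in place of $\mathcal T_h$.
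2. Every member satisfies Assumption 3.2 for common subclasses $\mathcal F_h\subseteq\mathcal F_h^{\rm lin}$ of size at most $4KM$.
3. For every algorithm, some member has
$$\mathrm{Regret}(K)\ge c\,d\sqrt{\frac{d_{\rm lin}HK}{\log(KM)}}.$$

**Corollary 5.4 (Minimax rate).** Fix $H\ge2$ and let $B=4+2\log M$. Under the conditions of Theorem 5.3, suppose that $K$ exceeds a sufficiently large polynomial in $d,d_{\rm lin},M$. The minimax regret for linear classes under Assumptions 3.1 and 3.2 is then
$$\tilde\Theta\big((d\sqrt{d_{\rm lin}}+d_{\rm lin})\sqrt K\big).$$

**Discussion of Theorem 5.3.** Both statements are proved in Appendix B. Take $H=2$, $M=1$ and $d_{\rm lin}=d$. The optimal regret is $\tilde\Theta(d^{3/2}\sqrt K)$, whereas Lee & Oh (2025) obtain $\tilde O(d\sqrt K)$ in linear MDPs. The theorem permits $K=\lceil d^{\log d}\rceil$ for large $d$, so no polynomial lower-order term can absorb the difference.

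Part 1 shows that second-moment completeness does not help. Part 2 shows that the product also appears for classes with $\log\mathcal N=O(\log(KM))$. Hence the term $d\sqrt{d_{\mathcal F}K}$ in Theorem 5.1 cannot be attributed to the size of $\mathcal F$.

### 5.3 Completeness of the Item-level MDP

One might prefer an assumption that does not mention preferences. A natural candidate is Bellman completeness of the MDP in which the agent picks items directly. For linear classes, that MDP can be learned with regret $\tilde O(Hd_{\rm lin}\sqrt K)$ (Jin et al., 2021).

**Theorem 5.5 (Exponential lower bound).** Let $8K\le\min\{2^H,\ e^{(d_{\rm lin}-1)/150}/H\}$. There is a family with $M=d=1$, $B=2$ and known preferences such that, in every member and for every $h$,

- $\bar Q_h^\star\in\mathcal F_h^{\rm lin}$, and
- $\mathcal T_hV,\mathcal T_h^2V\in\mathcal F_h^{\rm lin}$ whenever $V=\max_{a\in\mathcal I}f(\cdot,a)$ with $f\in\mathcal F^{\rm lin}_{h+1}$.

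Every algorithm has $\mathrm{Regret}(K)\ge K/4$ on some member.

**Discussion of Theorem 5.5.** The proof, in Appendix C, adapts the leaking complete graph of Wang et al. (2021). We move their state-dependent transition probabilities into the choice model. This makes the item-level MDP Bellman complete while preserving the hardness.

## 6. Conclusion

The additive regret of combinatorial RL depends on completeness for value functions other than those generated by the true preferences. Under Bellman completeness alone, $\sqrt K$ regret remains possible, but the cost of learning preferences is multiplied by the square root of the dimension of the value class.

Our bounds leave a gap of a factor $H$ for growing horizons. The family in Theorem 5.3 has exponentially many items in $d$, and we do not determine the rate for small catalogs.

# Appendix

## A. Proof of Theorem 5.1

### A.1 Notations and Preliminaries

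Write $V_h^f=V_{f_h,\theta_h^\star}$. Let $\Sigma_h(s,A)$ be the covariance of $\phi(s,a)$ under the true choice probabilities, and put
$$\Lambda_h^k=I+\sum_{t<k}\Sigma_h(s_h^t,A_h^t),\qquad \ell_h^k(s,A)=\min\{1,\operatorname{tr}((\Lambda_h^k)^{-1}\Sigma_h(s,A))\}.$$
We have $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$, and $1+\operatorname{tr}X\le\det(I+X)$ for $X\succeq0$. Therefore
$$\sum_k\ell_h^k(s_h^k,A_h^k)\le2\log\det\Lambda_h^{K+1}\le2d\iota.\tag{A.1}$$

Suppose that $\theta,\theta_h^\star\in\mathcal C_h^k$ and $f\in\mathcal V^k$. Then $|Q_{f_h,\theta}-Q_{f_h,\theta_h^\star}|\le w_h^k$, and both greedy assortments have width at most $W_h^k(s)$. Hence
$$|V_{f_h,\theta}(s)-V_h^f(s)|\le W_h^k(s).\tag{A.2}$$

### A.2 Bound for MNL Preference Model

**Lemma A.1.** With probability at least $1-1/K$, for all $k,h$, we have $\theta_h^\star\in\mathcal C_h^k$ and
$$w_h^k\le2\alpha\sqrt{\ell_h^k}+2\alpha^2\ell_h^k/\kappa\quad\text{pointwise.}$$

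*Proof.* Fix $h$ and write $p^\star$ for the true choice law. For $\xi=1/(4BK)$, the set $(1-\xi)\theta_h^\star+\xi\Theta$ has prior mass $\xi^d$. On this set, all log-probabilities are within $1/K$ of the true ones. Hence, for every $k$,
$$\sum_{t<k}\log\frac{p^\star(a_h^t)}{\hat p_h^t(a_h^t)}\le d\log(4BK)+1.$$
The product of the factors $\sqrt{\hat p_h^t(a_h^t)/p^\star(a_h^t)}\,\exp(\mathsf H^2(p^\star,\hat p_h^t)/2)$ is a supermartingale. By Ville's inequality, with probability at least $1-1/(KH)$,
$$\sum_{t<k}\mathsf H^2(p^\star,\hat p_h^t)\le d\log(4BK)+1+2\log(KH)\le4d\iota\quad\text{for all }k.$$
Thus $\theta_h^\star\in\mathcal C_h^k$, and every $\theta\in\mathcal C_h^k$ satisfies $\sum_{t<k}\mathsf H^2(p_\theta,p^\star)\le16d\iota$.

At any $(s,A)$, the variable $y=\frac12\log(p_\theta/p^\star)$ is at least $-2B$, so $|y|\le(1+2B)|e^y-1|$. Consequently,
$$v:=\operatorname{Var}_{p^\star}\big(\phi^\top(\theta-\theta_h^\star)\big)\le4\mathbb E_{p^\star}y^2\le36B^2\mathsf H^2(p_\theta,p^\star).$$
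Summing over the data gives $\|\theta-\theta_h^\star\|^2_{\Lambda_h^k}\le4B^2+576B^2d\iota\le\alpha^2$.

The width bound is trivial where $\ell_h^k=1$. Elsewhere, $v\le\alpha^2\ell_h^k$. Let $\delta$ be $\phi^\top(\theta-\theta_h^\star)$, centered under $p^\star$. If $\max_a|\delta(a)|\le1$, then $\mathrm{KL}(p^\star\|p_\theta)=\log\mathbb Ee^\delta\le v$, so the total variation distance is at most $\sqrt v$. Otherwise $v\ge\kappa$, so the distance is at most $v/\kappa$. The triangle inequality and a union bound over $h$ finish the proof. ∎

Let $\tilde\ell_h^k$ be $\ell_h^k$ evaluated at $s_h^k$ and its probing assortment, whether or not that assortment is offered. Put
$$\omega_h^k=2\alpha(\tilde\ell_h^k)^{1/2},\qquad\zeta_h^k=2\alpha^2\tilde\ell_h^k/\kappa.$$
The conclusion of Lemma A.1 gives $W_h^k(s_h^k)\le\omega_h^k+\zeta_h^k$.

**Lemma A.2.** The bounds $\sum_k(\omega_h^k)^2\le\Gamma$ and $\sum_k\zeta_h^k\le\Gamma/\kappa$ hold in expectation. They also hold for all $h$ with probability at least $1-1/K$.

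*Proof.* It suffices to bound $\sum_k\tilde\ell_h^k$ by $24Hd\iota$. Let $\xi_k$ indicate a probe at $(k,h)$. By (A.1), $\sum_k\xi_k\tilde\ell_h^k\le2d\iota$. Given the history up to $s_h^k$, the variable $\xi_k$ is Bernoulli with mean $q$. This proves the claim in expectation.

Under the same conditioning, $\mathbb E\exp(-\xi_k\tilde\ell_h^k)\le\exp(-q\tilde\ell_h^k/2)$. Markov's inequality then gives $\frac q2\sum_k\tilde\ell_h^k\le2d\iota+\log(KH)\le3d\iota$, with probability at least $1-1/(KH)$. ∎

### A.3 Confidence Intervals for $\bar Q$

**Lemma A.3.** With probability at least $1-3/K$, the conclusion of Lemma A.1 holds and, for all $k$, we have $\bar Q^\star\in\mathcal V^k$ and
$$|f_h-\mathcal T_hV_{h+1}^f|\le3\beta D_h^k\qquad\text{for all }f\in\mathcal V^k\text{ and all }h.$$

*Proof.* Fix $h$ and abbreviate $z_t=z_h^t$ and $\sigma_t=\sigma_h^t$. For $g\in\mathcal F_h$ and $g'\in\mathcal F_{h+1}$, let $g^\circ=\mathcal T_hV_{g',\theta^\star_{h+1}}$, which lies in $\mathcal F_h$. Put $u=g-g^\circ$ and $\|u\|_k^2=\sum_{t<k}u(z_t)^2/\sigma_t^2$. The regression target is $g^\circ(z_t)+\eta_t+c_t$, where
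$$\eta_t=r_h^t+V_{g',\theta^\star_{h+1}}(s_{h+1}^t)-g^\circ(z_t),\qquad c_t=(V_{g',\hat\theta_{h+1}^t}-V_{g',\theta^\star_{h+1}})(s_{h+1}^t).$$

The noise $\eta_t$ is conditionally centered and lies in an interval of length two. Apply Hoeffding's lemma with parameter $1/4$ and Ville's inequality to every pair $(g,g')$ from the $1/K$-covers. Passing to an arbitrary pair changes $u$ and $\eta_t$ by at most $2/K$. Thus, with probability at least $1-1/K$, for all $h,k,g,g'$,
$$\sum_{t<k}\frac{u(z_t)\eta_t}{\sigma_t^2}\le\frac18\|u\|_k^2+8\log\mathcal N+4\iota+7.$$

Assume also the events of Lemmas A.1 and A.2, and let $g'=f_{h+1}$ with $f\in\mathcal V^{k-1}$. The version spaces are nested, so (A.2) gives $|c_t|\le\omega_{h+1}^t+\zeta_{h+1}^t$ for all $t<k$. When $h=H$, we have $c_t=0$.

By definition, $|u(z_t)|\le D_h^t(z_t)(1+\|u\|_k^2)^{1/2}$ and $D_h^t(z_t)/\sigma_t^2\le1/\lambda$. Use these facts for the $\zeta$ terms and Cauchy–Schwarz for the $\omega$ terms:
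$$\sum_{t<k}\frac{|u(z_t)c_t|}{\sigma_t^2}\le\sqrt\Gamma\|u\|_k+\frac{\Gamma}{\kappa\lambda}\sqrt{1+\|u\|_k^2}\le\frac{1+\|u\|_k^2}8+8\Gamma.$$
Expanding the squares now yields
$$\mathcal L_h^k(g,g')-\mathcal L_h^k(g^\circ,g')\ge\tfrac12\|u\|_k^2-\beta^2.$$

For $f=\bar Q^\star$ we have $g^\circ=f_h$, so $\bar Q^\star$ survives by induction on $k$. For $f\in\mathcal V^k$ and $g=f_h$, the left side is at most $\beta^2$. Hence $\|u\|_k\le2\beta$, which is also trivially true when $k=1$. It follows that $|u|\le\sqrt{1+4\beta^2}\,D_h^k\le3\beta D_h^k$. ∎

### A.4 Regret of One Episode

Let $G_k$ be the event that the conclusions of Lemmas A.1 and A.3 hold for episode $k$. It is determined by the earlier episodes. Put
$$e_h^k=2W_h^k(s_h^k)+3\beta D_h^k(z_h^k).$$

**Lemma A.4.** On $G_k$, conditionally on the past and on $s_1^k$, the expected regret of episode $k$ is at most $14\,\mathbb E\sum_he_h^k$.

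*Proof.* Drop the index $k$. For every $f\in\mathcal V$ and every assortment $A$, Lemma A.3 gives
$$V_h^f(s)\ge\mathbb E[r_h+V_{h+1}^f(s_{h+1})-e_h\mid s,A].\tag{A.3}$$
If $A=A_{f_h,\theta}(s)$ for some $\theta\in\mathcal C_h$, then (A.2) gives $V_h^f(s)\le Q_{f_h,\theta_h^\star}(s,A)+2W_h(s)$. In that case,
$$V_h^f(s)\le\mathbb E[r_h+V_{h+1}^f(s_{h+1})+e_h\mid s,A].\tag{A.4}$$

Let $f^+$ be the optimistic hypothesis at $(h,s)$. Let $U_h(s)$ be the expectation of $\sum_{j\ge h}e_j$ when the agent starts at $s$ and acts greedily for $(f^+,\hat\theta)$ until the end. Along this policy, sum (A.4) for $f^+$ and (A.3) for any $f'\in\mathcal V$. This gives $V_h^{f^+}(s)-V_h^{f'}(s)\le2U_h(s)$.

By (A.2), every $f\in\mathcal V$ has $V_h^f(s)\le V_h^{f^+}(s)+2W_h(s)$. Since $2W_h\le U_h$,
$$V_h^f(s)-V_h^{f'}(s)\le3U_h(s)\qquad\text{for all }f,f'\in\mathcal V.\tag{A.5}$$

Now sum (A.4) along the actual episode, using the hypothesis held at each step. The value of the initial hypothesis falls short of $V_1^\star(s_1)$ by at most $2W_1(s_1)$. A switch occurs with probability $2q$ at each step, and by (A.5) it loses at most $3U_h(s_h)$. The regret is therefore at most
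$$2\,\mathbb E\sum_he_h+6q\sum_h\mathbb EU_h(s_h).$$

The events "the last switch occurs at step $h$ and is optimistic" are disjoint. Hence
$$\mathbb E\sum_he_h\ge\sum_hq(1-2q)^{H-h}\,\mathbb EU_h(s_h)\ge\frac q2\sum_h\mathbb EU_h(s_h).$$
Combining the last two displays proves the lemma. ∎

### A.5 Proof of Theorem 5.1

Episodes in which $G_k$ fails contribute at most $3$ in total. By Lemma A.2 and Cauchy–Schwarz,
$$\mathbb E\sum_k\mathbf 1_{G_k}W_h^k(s_h^k)\le\sqrt{\Gamma K}+\Gamma/\kappa.$$
If $\sigma_h^k>1$, then $D_h^k(z_h^k)=\lambda D_h^k(z_h^k)^2/(\sigma_h^k)^2$. Applying Cauchy–Schwarz to the remaining indices gives
$$\sum_kD_h^k(z_h^k)\le\sqrt{K\dim(\mathcal F_h)}+\lambda\dim(\mathcal F_h).$$
Sum over $h$, apply Lemma A.4, and use $\Gamma\le\beta^2$ and $\lambda\le\beta/\kappa$. ∎

### A.6 Proof of Proposition 5.2

Use unit weights and maintain pairs $(f,\theta)$ with $\theta_h\in\mathcal C_h^k$ for all $h$. In Step 2, replace $\hat\theta_{h+1}^t$ by the pair's own $\theta_{h+1}$.

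Repeat Lemma A.3 with $g^\circ=\mathcal T_hV_{g',\theta_{h+1}}\in\mathcal F_h$, so that $c_t=0$. The map $\theta\mapsto V_{g',\theta}(s)$ is 1-Lipschitz. It therefore suffices to extend the union bound over a $1/K$-net of $\Theta$, of size at most $(3BK)^d$. The true pair survives, and the Bellman errors are at most $3\beta_0D_h^k$, with a threshold $\beta_0^2=O(\log\mathcal N+d\iota)$.

In each episode, follow the surviving pair that maximizes $V_{f_1,\theta_1}(s_1^k)$. Telescoping bounds the regret by $\mathbb E\sum_h[w_h^k(s_h^k,A_h^k)+3\beta_0D_h^k(z_h^k)]$. Sum over $k$ using Lemma A.1, (A.1) and Cauchy–Schwarz. ∎

## B. Proof of Theorem 5.3

Each episode has two relevant steps. An item is chosen at a *hub*, and the user then visits a *shop*, where a purchase earns reward one. One hub item is better than the rest by about $\epsilon$. Linearity forces the values of the other hub items to carry a signal about its identity, of size about $\epsilon/\sqrt{d_{\rm lin}}$. We place this signal in the best attainable purchase probability at the shop, where it can be read only by identifying the preference parameter.

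### B.1 Two Packing Lemmas

**Lemma B.1.** For $L\ge2$ and $p\ge1$, there are unit vectors $v_1,\dots,v_L\in\mathbb R^p$ with $|\langle v_x,v_y\rangle|\le\sqrt{6\log(L)/p}$ for $x\ne y$.

*Proof.* For independent normalized sign vectors, each pair fails with probability at most $2L^{-3}$, by Hoeffding's inequality. ∎

The next lemma is a soft-covering statement (Han & Verdú, 1993). As in Cuff (2016), the failure probability is doubly exponentially small. We use this to handle all adaptive strategies at once, including those that know the codebook.

**Lemma B.2.** Let $n\ge1600$, and let $\mathcal U,\mathcal Y$ be finite sets of queries and answers. For $b\in\{\pm1\}^n$, an oracle answers each query $u$ with a fresh draw from $p_b(\cdot\mid u)$. Suppose that
$$\mathrm{KL}\big(p_b(\cdot\mid u)\,\|\,p_{b'}(\cdot\mid u)\big)\le\frac1{800T}$$
for all $u$ and all $b,b'$ differing in one coordinate. Suppose also that $L+T\log(|\mathcal U||\mathcal Y|)\le e^{n/100}$. Then there are disjoint nonempty sets $Z_1,\dots,Z_L\subseteq\{\pm1\}^n$ such that:

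1. Distinct points $b,b'$ of their union satisfy $\langle b,b'\rangle\le n/2$.
2. For every $x$ and every adaptive $T$-query strategy, the transcript laws under $b\sim\mathrm{Unif}(Z_x)$ and $b\sim\mathrm{Unif}(\{\pm1\}^n)$ are within total variation distance $1/4$. The transcript includes the strategy's random seed.

*Proof.* For a sequence $\tau=(u_t,y_t)_{t\le T}$, let $P_b(\tau)=\prod_tp_b(y_t\mid u_t)$, and let $\bar P(\tau)$ be its average over the cube. Ignore sequences with $\bar P(\tau)=0$. Define
$$R_\tau(b)=P_b(\tau)/\bar P(\tau),\qquad R_\tau^\circ(b)=R_\tau(b)\mathbf 1\{R_\tau(b)\le e^{n/100}\}.$$
Let $\mu_\tau\le1$ be the average of $R^\circ_\tau$ over the cube. None of these quantities depends on a strategy.

*Choosing the sets.* Form each $Z_x$ from $J=\lceil e^{n/25}\rceil$ independent uniform points. By Hoeffding's inequality, some pair has inner product above $n/2$ with probability at most $\frac12(LJ)^2e^{-n/8}\le2e^{-n/40}$. For fixed $x$ and $\tau$, the same inequality shows that
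$$\frac1J\sum_{b\in Z_x}R_\tau^\circ(b)\ge\mu_\tau-\frac18\tag{B.1}$$
fails with probability at most $\exp(-e^{n/50}/32)$. There are at most $\exp(e^{n/100})$ pairs $(x,\tau)$. Hence some choice satisfies all the inner product bounds and every instance of (B.1). In particular, its points are distinct.

*Information under the full cube.* By conditioning on the seed, we may fix a deterministic strategy. Let $b$ be uniform on the cube and let $\tau$ be the transcript. Independence of the coordinates, convexity of KL divergence and the chain rule give
$$I(b;\tau)\le\sum_{i=1}^nI(b_i;\tau\mid b_{-i})\le n\cdot\frac12\cdot\frac{T}{800T}=\frac n{1600}.$$
The variable $X=\log R_\tau(b)$ has mean $I(b;\tau)$. Its negative part has mean at most $\mathbb Ee^{-X}\le1$. By Markov's inequality,
$$\Pr(X>n/100)\le\frac{n/1600+1}{n/100}\le\frac18.$$

*Comparing the laws.* By (B.1), each transcript consistent with the strategy has probability at least $\bar P(\tau)(\mu_\tau-1/8)$ under $\mathrm{Unif}(Z_x)$. Summing over these transcripts bounds the total variation distance by
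$$\sum_\tau\bar P(\tau)\Big(1-\mu_\tau+\frac18\Big)=\Pr(X>n/100)+\frac18\le\frac14.\qquad∎$$

### B.2 Construction of MNL Preference Model

Set
$$m=\lfloor H/2\rfloor,\quad T=\lfloor K/m\rfloor,\quad L=4TM,\quad n=d-1,$$
$$\Delta=\frac n{40\sqrt T},\qquad\gamma=\sqrt{\frac{6\log L}{d_{\rm lin}-2}}.$$
For large $C$, we have $\gamma\le1/4$. Also $T\ge K/(2m)\ge d^2d_{\rm lin}$, so $\Delta\le1/(40\sqrt{d_{\rm lin}})\le\gamma/3$.

Given a hidden point $b^\star\in\{\pm1\}^n$, we use two kinds of utilities:

- an *informative* utility $\Delta\langle b,b^\star\rangle/n-\log M$ for each $b\in\{\pm1\}^n$;
- four *known* utilities, namely $\Delta/2-\log M$ and $j\log3-\log M$ for $j\in\{-1,0,1\}$.

These fit Assumption 3.1. With $R=2+\log M$, take $\theta^\star=\sqrt2(\Delta b^\star/\sqrt n,R)$, whose norm is at most $2R=B$. An informative utility has feature $(b/\sqrt n,-(\log M)/R)/\sqrt2$. A known utility $t$ has feature $(0,t/R)/\sqrt2$.

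A query is a list of at most $M$ of these $2^n+4$ utility types. Its answer is the MNL choice among them and the outside option. Flipping one coordinate of $b^\star$ changes the utilities by a vector $\delta$ with $\|\delta\|_\infty\le2\Delta/n$. By Hoeffding's lemma, the resulting KL divergence is
$$\log\mathbb Ee^{\delta-\mathbb E\delta}\le\frac{(4\Delta/n)^2}8=\frac1{800T}.$$
For large $C$, we have $n\ge1600$ and $L+T\log(|\mathcal U||\mathcal Y|)\le KM(n+8)\le e^{n/100}$. Fix the sets $Z_1,\dots,Z_L$ given by Lemma B.2.

The item set consists of $a_0$ and $M$ copies of each point of $\bigcup_xZ_x$. A copy $a$ of a point of $Z_x$ has *label* $x(a)=x$, and $x(a_0)=0$. There are two kinds of shops.

- A *catalog shop* is indexed by a set $S\subseteq[L]$. A copy of $b$ has its informative utility if its label lies in $S$. Otherwise it has utility $\Delta/2-\log M$.
- In the *reference shop* $o_j$, for $j\in\{-1,0,1\}$, every item except $a_0$ has utility $j\log3-\log M$.

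Let $b^\star\in Z_{x^\star}$, and let $G(s)$ be the largest purchase probability attainable at shop $s$. It is attained by $M$ copies of an item of highest utility. Write $\operatorname{sig}(t)=1/(1+e^{-t})$. Part 1 of Lemma B.2 gives the exact values
$$G(o_j)=\frac12+\frac j4,\qquad G(S)=\begin{cases}\operatorname{sig}(\Delta),&x^\star\in S,\\ \operatorname{sig}(\Delta/2),&x^\star\notin S.\end{cases}\tag{B.2}$$

### B.3 Construction of Transitions and Rewards

Take unit vectors $v_1,\dots,v_L\in\mathbb R^{d_{\rm lin}-2}$ from Lemma B.1, and put $v_0=0$. For $y\in\{0,\dots,L\}$, define a distribution $\nu_y$ over shops. It gives probability $1/6$ to each reference shop. With the remaining probability $1/2$, it draws $U$ uniformly from $[0,1]$ and returns the catalog shop
$$S=\Big\{x\in[L]:U\le\frac12+\frac{\langle v_y,v_x\rangle}{2\gamma}\Big\}.$$
These distributions do not depend on $b^\star$. At most $(L+1)^2$ catalog shops occur, and we keep only those.

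For $j=1,2$, let
$$\epsilon_j=\frac{(\operatorname{sig}(\Delta)-1/2)^j-(\operatorname{sig}(\Delta/2)-1/2)^j}{4\gamma}.$$
Since $\operatorname{sig}'\in[1/6,1/4]$ on $[0,1]$,
$$\frac\Delta{48\gamma}\le\epsilon_1\le\frac\Delta{32\gamma}\le\frac1{96},\qquad0\le\epsilon_2\le\epsilon_1.\tag{B.3}$$
Obtain $\nu^\star$ from $\nu_0$ by adding the masses
$$8\epsilon_2-2\epsilon_1,\qquad-16\epsilon_2,\qquad8\epsilon_2+2\epsilon_1$$
at $o_{-1},o_0,o_1$, respectively. These masses sum to zero, and (B.3) shows that $\nu^\star$ is a probability distribution.

The MDP has $m$ blocks. Block $i$ occupies steps $2i-1$ and $2i$, and has its own hidden point $b_i^\star$ with label $x_i^\star$. The family consists of all choices of these points in $\bigcup_xZ_x$.

- At step $2i-1$, the states are *hub*, *wait* and *end*. Choosing $a$ at the hub leads to a shop drawn from $\nu^\star$ if $x(a)=x_i^\star$, and from $\nu_{x(a)}$ otherwise. The state *wait* leads to *wait*.
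- At step $2i$, the states are the shops, *wait* and *end*. Utilities at shops are determined by $b_i^\star$. A shop pays $\mathbf 1\{a\ne a_0\}$ and leads to *end*. For $i<m$, *wait* leads to the hub with probability $1/(m-i)$ and to *wait* otherwise. For $i=m$, it leads to *end*.

The state *end* is absorbing and is the only state after step $2m$. Outside the shops, the rewards and $\phi$ are zero. Each episode independently starts at the hub with probability $1/m$, and at *wait* otherwise. It therefore enters exactly one block, chosen uniformly and independently of the agent.

The value features are
$$\psi(\text{wait},a)=(1,0,\mathbf 0),\qquad\psi(\text{hub},a)=(0,1,v_{x(a)})/\sqrt2,$$
$$\psi(\text{shop},a)=(0,\mathbf 1\{a\ne a_0\},\mathbf 0),\qquad\psi(\text{end},a)=0.$$

### B.4 Verification of Completeness

Fix a block with hidden label $x^\star$. For every item $a$ and $j\in\{1,2\}$, we claim that
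$$\mathbb E[(G(s')-\tfrac12)^j\mid\text{hub},a]=\mathbb E_{\nu_0}(G-\tfrac12)^j+\epsilon_j\langle v_{x(a)},v_{x^\star}\rangle.\tag{B.4}$$
If $x(a)\ne x^\star$, then $\frac12+\langle v_{x(a)},v_{x^\star}\rangle/(2\gamma)$ lies in $[0,1]$. It is the probability that the catalog shop contains $x^\star$, so (B.4) follows from (B.2). If $x(a)=x^\star$, the added masses raise the first moment by $4\epsilon_1/4=\epsilon_1$ and the second by $16\epsilon_2/16=\epsilon_2$. This proves the claim.

*Proof of part 1.* All backups considered below take values in $[0,1]$. At *end* they vanish. At *wait* they do not depend on the item, and *wait* has its own feature coordinate.

At a shop, both backups equal $\mathbf 1\{a\ne a_0\}$, which is linear. Every $f\in\mathcal F_{2i}^{\rm lin}$ equals $\rho\mathbf 1\{a\ne a_0\}$ on all shops, for some $\rho\in[0,1]$. Thus $V_{f,\theta_{2i}^\star}=\rho G$ there. By (B.4), the first and second moments of $\rho G(s')$ are affine in $v_{x(a)}$, and hence linear in $\psi(\text{hub},a)$. ∎

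*Proof of part 2.* Let $\bar G=\mathbb E_{\nu_0}G$, which is the same in all members. Choices at the hub are uniform over the assortment, so
$$\bar Q^\star_{2i-1}(\text{hub},a)=\bar G+\epsilon_1\langle v_{x(a)},v_{x_i^\star}\rangle,\qquad V_{2i-1}^\star(\text{hub})=\bar G+\frac M{M+1}\epsilon_1.\tag{B.5}$$
Let $\mathcal F_h$ consist of the functions $\bar Q_h^\star$ of all members. By (B.5), it is a singleton except at the steps $2i-1$, where it has at most $L$ elements. These elements all induce the same state values. The backup of any $f\in\mathcal F_{h+1}$ in a given member is therefore that member's $\bar Q_h^\star$. ∎

### B.5 Proof of Theorem 5.3

It remains to prove part 3. Independently for each block, draw $x_i^\star$ uniformly from $[L]$ and $b_i^\star$ uniformly from $Z_{x_i^\star}$. Draw in advance the block that each episode enters. The median of a binomial variable is at least the floor of its mean, so block $i$ is entered at least $T$ times with probability at least $1/2$. Condition on such a schedule and on the hidden points of the other blocks.

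Let $E_x$ be the event that label $x$ is offered at the hub during the first $T$ visits to block $i$. Consider a modified environment in which every hub item $a$ of block $i$ leads to $\nu_{x(a)}$, with no exception for $x_i^\star$. The two environments agree until $x_i^\star$ is first offered at that hub. Hence $E_{x_i^\star}$ has the same probability in both.

The modified environment depends on $(x_i^\star,b_i^\star)$ only through the choices at the shops of block $i$. Up to the end of the $T$th visit, the agent and the rest of the environment together form a randomized $T$-query strategy, as in Lemma B.2. Let $\overline{\Pr}$ be its law when $b_i^\star$ is uniform on the whole cube. At most $TM$ labels are offered at the hub in these visits, so
$$\Pr(E_{x_i^\star})\le\frac1L\sum_{x=1}^L\Big(\overline{\Pr}(E_x)+\frac14\Big)\le\frac{TM}L+\frac14=\frac12.$$

By (B.5), a hub assortment without the label $x_i^\star$ has optimality gap at least $(1/2-\gamma)\epsilon_1\ge\epsilon_1/4$. Regret equals the expected sum of the nonnegative optimality gaps of the offered assortments. Summing over blocks and using (B.3), the average regret is at least
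$$m\cdot\frac12\cdot\frac12\cdot\frac{T\epsilon_1}4\ge\frac{K\epsilon_1}{32}\ge\frac{K\Delta}{1536\gamma}\ge c\,d\sqrt{\frac{d_{\rm lin}HK}{\log(KM)}}.$$
The last step uses $\Delta\ge n\sqrt{m/K}/40$ and $m\ge H/3$. ∎

### B.6 Proof of Corollary 5.4

The upper bound follows from Theorem 5.1, since $1/\kappa$ can be taken polynomial in $M$. Given Theorem 5.3, it remains to prove a lower bound of order $d_{\rm lin}\sqrt K$.

We use Lemma C.8 of Zhou et al. (2021) with baseline $1/4$. Consider the bandit with arms $a\in\{\pm1\}^p$ and Bernoulli rewards of mean $1/4+\langle\mu,a\rangle$, where $\mu\in\{\pm(128K)^{-1/2}\}^p$. If $K\ge2p^2$, every algorithm has expected regret at least $p\sqrt K/(16\sqrt2)$ for some $\mu$.

Take $p=d_{\rm lin}-1$ and place $M$ copies of every arm at step one, with $\phi=0$ and $\psi$ proportional to $(1,a)$. Let the outside option act as $a=0$, and let all later rewards and features vanish. Assumption 3.2 holds.

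The gap of an assortment is at least half the average bandit gap of its items other than $a_0$. A bandit algorithm can simulate an episode by pulling one of these items uniformly at random and generating the outside option's outcomes itself. The regret is therefore at least $p\sqrt K/(32\sqrt2)$. ∎

## C. Proof of Theorem 5.5

**Construction.** Let $N=8KH$. Lemma B.1 gives unit vectors $u_1,\dots,u_N\in\mathbb R^{d_{\rm lin}-1}$ with pairwise inner products at most $1/5$ in absolute value. Put $v_a=(\sqrt{3/8},\sqrt{5/8}\,u_a)$ and $v_0=0$. Then $v_1,\dots,v_N$ are unit vectors with pairwise inner products in $[1/4,1/2]$.

The items are $[N]\cup\{a_0\}$. The states are $s_0,\dots,s_N$, $g_1,\dots,g_N$ and *end*, and each episode starts at $s_0$. At $s_b$ with $b\notin\{0,a\}$, an offered item $a$ is purchased with probability $\langle v_a,v_b\rangle$. All other purchase probabilities are $1/2$. The utilities lie in $[-\log3,0]$, so Assumption 3.1 holds with $d=1$ and the known parameter $\theta^\star=2$.

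Each state–item pair has a *type*:

- $(s,a)$ has type $a$ if $s\ne\text{end}$ and $a\in[N]$;
- $(g_b,a_0)$ has type $b$;
- all other pairs have type $0$.

A pair of type $b$ has feature $\psi=v_b$.

The members of the family are indexed by $x\in[N]$. Before step $H$, rewards are zero, type $0$ leads to *end*, type $x$ leads to $g_x$, and any other type $b$ leads to $s_b$. At step $H$, the process moves to one of two terminal states, paying reward one with probability $\langle\psi,v_x\rangle$ and zero otherwise.

**Realizability.** We show by backward induction that $\bar Q_h^\star=\langle\psi,v_x\rangle$. This holds at step $H$. Suppose that it holds at step $h+1$. Then $V_{h+1}^\star(\text{end})=0$, and offering $x$ gives $V_{h+1}^\star(g_x)=1$.

At $s_b$ with $b\notin\{0,x\}$, offering $x$ yields $\langle v_b,v_x\rangle\ge1/4$. Any other item yields at most $\frac12\cdot\frac12$. Hence $V_{h+1}^\star(s_b)=\langle v_b,v_x\rangle$, which proves the claim at step $h$. In particular, $V_1^\star(s_0)=1/2$.

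**Item-level completeness.** Let $h<H$ and $f=\langle\psi,w\rangle\in\mathcal F_{h+1}^{\rm lin}$. Since $f\ge0$, the function $\max_af(\cdot,a)$ equals $\rho=\max_{b\in[N]}\langle v_b,w\rangle$ at every state except *end*, where it is zero. Its two backups are $\rho$ and $\rho^2$ times the indicator of a nonzero type. That indicator is a multiple of the first coordinate of $\psi$. At step $H$, both backups equal $\langle\psi,v_x\rangle$.

**Regret.** Consider a reference environment with no special item and no rewards. Let $E_x$ be the event that $x$ is ever offered, or that some episode has a purchase at all $H$ steps. Member $x$ and the reference environment agree until $E_x$ occurs, and no reward is collected outside $E_x$.

Every purchase probability is at most $1/2$. In the reference environment, therefore,
$$\frac1N\sum_x\Pr(E_x)\le\frac{KH}N+K2^{-H}\le\frac14.$$
For some $x$, the expected total reward is thus at most $K/4$. The optimal expected total reward is $K/2$, so the regret is at least $K/4$. ∎
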